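# On the rank of the Jiang–Sidiropoulos matrix for Candecomp/Parafac and Indscal, up to and one step beyond Kruskal-type bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Candecomp/Parafac (CP) solution $(A,B,C)$ with $R$ components and $C$ of full column rank is unique if $U$, the Khatri–Rao product of the second compounds of $A$ and $B$, has full column rank. Let $A$ and $B$ have k-rank at least 2. Stegeman showed that $U$ has full column rank when $\operatorname{rank}(A)+k_B\ge R+2$. We show that it suffices that $\operatorname{rank}(A_S)+\operatorname{rank}(B_S)\ge |S|+2$ for every set $S$ of at least two columns. We also prove the analogue for compounds of every order, which was conjectured by Domanov and De Lathauwer. Next, we lower the bound to $|S|+1$. In this range, linear tests on the null spaces of $A$ and $B$ decide both whether $U$ has full column rank and whether the solution is unique. Moreover, $U$ then has full column rank exactly when the solution is unique and its Jacobian has only the null vectors due to scaling. This equivalence fails for the bound $|S|$. We also give an exact test for $m$th compounds when both k-ranks are at least $m$ and $\operatorname{rank}(A)+k_B=R+m-1$. Finally, for $C$ of full column rank, we settle the case $\operatorname{rank}(A)=R-2$ and show that a unique Indscal solution with rank-deficient $U$ first occurs at $R=7$.

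## 1. Introduction

The Candecomp/Parafac (CP) decomposition of Carroll and Chang [3] and Harshman [12] expresses a real $I\times J\times K$ array as

$$\underline X=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1.1}$$

The vectors $a_r,b_r,c_r$ are the columns of the component matrices $A,B,C$. The solution is called *unique* if $\underline X$ determines the $R$ terms up to their order. We write $r_A$ for the rank of $A$. Its k-rank $k_A$ is the largest $k$ such that any $k$ columns are linearly independent. Kruskal [14] proved uniqueness when $k_A+k_B+k_C\ge 2R+2$.

For $k_C=R$, Jiang and Sidiropoulos [13] showed that uniqueness is equivalent to

$$\operatorname{rank}(A\operatorname{diag}(d)B^T)\le 1\quad\text{implies}\quad \omega(d)\le 1, \tag{1.2}$$

where $\omega(d)$ counts the nonzero entries of $d$; see also [6, Theorem 1.11]. Let $\mathcal C_m(A)$ be the compound matrix of the $m\times m$ minors of $A$, and let $\odot$ be the column-wise Kronecker (Khatri–Rao) product. For $1\le m\le\min(I,J,R)$, put

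$$U_m=\mathcal C_m(A)\odot \mathcal C_m(B),\qquad U=U_2.$$

If $U$ has full column rank, then (1.2) holds [4,13], and the simultaneous diagonalization method of De Lathauwer [4] computes the solution. For general $C$, Domanov and De Lathauwer [7, Theorem 1.7] showed that the solution is unique and can be computed algebraically if $U_m$ has full column rank for $m=R-k_C+2$. It is therefore of interest to know when $U_m$ has full column rank. The condition $k_A,k_B\ge m$ is necessary, since otherwise $U_m$ has a zero column.

The main theorem of Stegeman [20] is that, for $m=2$, a sufficient condition is

$$k_A,k_B\ge m,\qquad \max(r_A+k_B,\ k_A+r_B)\ge R+m. \tag{$K_m$}$$

He also characterized uniqueness for $k_C=R$ and $r_A=R-1$. He left the case $r_A=R-2$ untreated, and asked whether Indscal uniqueness ($A=B$) forces $U$ to have full column rank.

Domanov and De Lathauwer [6] extended Stegeman's theorem to all $m$. They also studied a weaker condition that goes back to Kruskal. For $S\subseteq[R]=\{1,\dots,R\}$, let $A_S$ contain the columns indexed by $S$, let $r_A(S)$ be its rank, and define

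$$h(S)=r_A(S)+r_B(S)-|S|.$$

The weaker condition is

$$h(S)\ge\min(|S|,m)\quad\text{for all }S\subseteq[R]. \tag{$H_m$}$$

It is known that $(H_2)$ implies (1.2) [6]. For $k_C=R$, it is also the form taken by the uniqueness condition of Lovitz and Petrov [17], under which Sivan [19] recently obtained a polynomial-time algorithm based on alternating contractions. Domanov and De Lathauwer [6, Section 1.3] conjectured that $(H_m)$ implies full column rank of $U_m$. We know of no earlier proof of this.

In this paper, we prove that conjecture (Theorem 3.1), and show that no weaker set of lower bounds on the ranks $r_A(S)$ and $r_B(S)$ suffices. We then go beyond it. For $k_A,k_B\ge2$, our main result (Theorem 4.1) determines exactly when $U$ has full column rank under the weaker condition $(H_1)$. Under the same assumptions and $k_C=R$, we obtain a necessary and sufficient uniqueness condition, and we identify the unique solutions that $U$ fails to certify (Theorem 4.4). For every $m\ge2$, we also determine the exceptions when $R+m$ is lowered to $R+m-1$ in $(K_m)$ (Theorem 5.1).

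Our tools are matroid partition [9] and the passage from a matrix to its null space, known as Gale duality [10]. Matroids were used for CP uniqueness in [17]. One step of our proof is a special case of a theorem of Lovász [15], which is also used in [2,16,19]. Proposition 4.2 is similar in spirit to the strong Castelnuovo lemma; see [11]. For symmetric fourth-order arrays, a tangent space test one step beyond Kruskal's bound was given in [1].

Section 2 contains auxiliary results. Sections 3, 4 and 5 treat the three rank conditions in turn. Indscal is the subject of Section 6, and Section 7 discusses what remains open.

## 2. Null vectors of the matrix $U_m$

Let $V$ and $W$ be the row spaces of $A$ and $B$, so that $V^\perp$ and $W^\perp$ are their null spaces. Products and quotients of vectors are taken entrywise. The unit vectors are denoted by $\delta_r$.

For $G=\{g_1<\dots<g_m\}$, write $a_G=a_{g_1}\wedge\dots\wedge a_{g_m}$. This is column $G$ of $\mathcal C_m(A)$. Hence, $D=(D_G)$ is a null vector of $U_m$ if and only if

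$$\sum_{|G|=m}D_G\,a_G\otimes b_G=0. \tag{2.1}$$

Equivalently, all $m\times R$ matrices $X$ and $Y$ with rows in $V$ and $W$, respectively, satisfy

$$\sum_{|G|=m}D_G\det X_G\det Y_G=0. \tag{2.2}$$

By the Cauchy–Binet formula,

$$U_m\Big(\prod_{r\in G}d_r\Big)_G=0\iff \operatorname{rank}(A\operatorname{diag}(d)B^T)<m. \tag{2.3}$$

We use the *matroid partition theorem* [9] in the following form. Let $(u_r)$ and $(v_r)$ be two families of vectors with the same finite index set. This set has a partition $P\cup Q$ with $(u_r)_{r\in P}$ and $(v_r)_{r\in Q}$ both independent if and only if $\operatorname{rank}(u_r)_{r\in S}+\operatorname{rank}(v_r)_{r\in S}\ge|S|$ for every subset $S$.

**Lemma 2.1.** *Suppose that $h(S)\ge h(T)$ for all $S\supseteq T$.*

*(a) There is a partition $[R]\setminus T=P\cup Q$ such that the columns of $A_P$ are independent modulo the span of $A_T$, and those of $B_Q$ are independent modulo the span of $B_T$.*

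*(b) If $U_mD=0$, then $(D_G)_{G\subseteq T}$ is a null vector of the matrix $U_m$ of the pair $(A_T,B_T)$.*

**Proof.** For $S$ disjoint from $T$, the ranks of $A_S$ and $B_S$ in the two quotient spaces add up to $|S|+h(S\cup T)-h(T)\ge|S|$. This gives (a). Hence, there are linear maps $\varphi$ and $\psi$ that fix the columns of $A_T$ and $B_T$ and annihilate those of $A_P$ and $B_Q$, respectively. Apply $\wedge^m\varphi\otimes\wedge^m\psi$ to (2.1). The terms with $G\subseteq T$ are unchanged, and all others vanish. $\square$

For a matrix $M$, let $\widehat M$ be a matrix whose rows form a basis of the null space of $M$. Counting the null vectors of $A$ that vanish on $S$ gives

$$r_{\widehat A}(S)=|S|-r_A+r_A([R]\setminus S). \tag{2.4}$$

Our tests are stated in terms of the space

$$N(T)=\operatorname{null}\big(\widehat{A_T}\odot\widehat{B_T}\big).$$

Thus, $w\in N(T)$ means that $\sum_{r\in T}w_rp_rq_r=0$ whenever $A_Tp=0$ and $B_Tq=0$.

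**Lemma 2.2.** *If $w\in\mathbb R^T$ has no zero entry, then*

$$\operatorname{rank}\big(A_T\operatorname{diag}(1/w)B_T^T\big)=h(T)+\operatorname{rank}\big(\widehat{A_T}\operatorname{diag}(w)\widehat{B_T}^{\,T}\big).$$

**Proof.** We may take $T=[R]$. Let $s=\dim(W\cap wV^\perp)$. The rank on the left is $r_B-s$, and the rank on the right is $R-r_A-s$. $\square$

For fixed $m\ge2$, we call $T$ *critical* if $|T|\ge m$ and $h(T)=m-1$. It is *minimal* if no proper subset is critical. Under $(H_{m-1})$, the critical sets are exactly the sets that violate $(H_m)$.

**Lemma 2.3.** *Assume $(H_{m-1})$. Let $T$ be a minimal critical set, and let $0\ne w\in N(T)$. Then $w$ has at most $m-1$ zero entries. Moreover,*

$$D_G=\prod_{r\in T\setminus G}w_r\quad(G\subseteq T),\qquad D_G=0\quad(G\not\subseteq T) \tag{2.5}$$

*defines a nonzero null vector of $U_m$.*

**Proof.** Let $Z\subsetneq T$ be the zero set of $w$. Let $A'$ and $B'$ consist of the columns indexed by $T\setminus Z$, taken modulo the spans of $A_Z$ and $B_Z$. Their null vectors are the restrictions of the null vectors of $A_T$ and $B_T$. Lemma 2.2 therefore gives

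$$\operatorname{rank}(A'\operatorname{diag}(1/w)B'^T)=h(T)-h(Z).$$

It follows that $h(Z)\le m-1$. Since $Z$ is not critical, we have $g=|Z|\le m-1$ and $h(Z)=g$. The rank above is then $m-g-1$. By (2.3), the products of $m-g$ entries of $1/w$ satisfy (2.1) for $(A',B')$ at order $m-g$. Wedging the two factors with $a_Z$ and $b_Z$, and multiplying by $\prod_{r\in T\setminus Z}w_r$, gives (2.1) for the vector (2.5). Its entries with $Z\subseteq G\subseteq T$ are nonzero. $\square$

## 3. When the rank bound holds for all sets of columns

Here, we prove the conjecture of [6].

**Theorem 3.1.** *If $(H_m)$ holds, then $U_m$ has full column rank.*

**Proof.** Let $U_mD=0$ and $|G|=m$. Condition $(H_m)$ forces $r_A(G)=r_B(G)=m$, and $h(S)\ge m=h(G)$ for all $S\supseteq G$. Lemma 2.1(b) with $T=G$ gives $D_G\,a_G\otimes b_G=0$. Hence, $D_G=0$. $\square$

The gap between $(K_2)$ and $(H_2)$ is unbounded. For example, let $A=B$ be block diagonal with $n$ blocks of size $3\times4$ and k-rank 3. Then $(H_2)$ holds, while $r_A+k_B=3n+3$ and $R+2=4n+2$.

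The next result shows that lower bounds on the ranks cannot give more than Theorem 3.1. The Vandermonde construction is of the kind used by Derksen [5].

**Proposition 3.2.** *If $(A,B)$ violates $(H_m)$, then there is a pair $(A',B')$, possibly with other numbers of rows, such that $r_{A'}(S)\ge r_A(S)$ and $r_{B'}(S)\ge r_B(S)$ for all $S$, and whose matrix $U_m$ has dependent columns.*

**Proof.** If $\min(k_A,k_B)<m$, take $(A,B)$ itself. Otherwise, a violating set $T$ has ranks $\alpha,\beta\ge m$ with $\alpha+\beta-m+1\le|T|$. Let $A'$ and $B'$ be block diagonal, with identity blocks outside $T$ and Vandermonde blocks on $T$. The latter have $\alpha$ and $\beta$ rows and the same distinct nodes. No rank decreases.

Take $\alpha+\beta-m+1$ of these nodes and $m-1$ new ones. The corresponding vectors $(1,t,\dots,t^{\alpha+\beta-2})$ satisfy a linear relation without zero coefficients. This gives $d$ with $\omega(d)>m$ such that $A'\operatorname{diag}(d)B'^T$ is a sum of $m-1$ rank-1 matrices. Now apply (2.3). $\square$

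## 4. When the rank bound is missed by at most one

In this section $m=2$, so $T$ is critical when $|T|\ge2$ and $r_A(T)+r_B(T)=|T|+1$. Our main result says that Lemma 2.3 detects every case in which $U$ has dependent columns.

**Theorem 4.1.** *Let $k_A,k_B\ge2$, and assume $(H_1)$, that is, $r_A(S)+r_B(S)\ge|S|+1$ for all nonempty $S$. Then $U$ has full column rank if and only if $\widehat{A_T}\odot\widehat{B_T}$ has full column rank for every minimal critical set $T$.*

There are few sets to test. Since $h$ is submodular, the intersection of two critical sets sharing a pair of indices is again critical. Hence, each pair lies in at most one minimal critical set. One can check $(H_1)$ and find these sets in polynomial time, by minimizing $h$ over the sets containing each pair [18].

The core of the proof is the following special case.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, let $[R]$ itself be a minimal critical set. If $U$ has dependent columns, then $N([R])\ne\{0\}$.*

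We prove the proposition in Section 4.1 and the theorem in Section 4.2. Uniqueness is treated in Section 4.3, and examples follow in Section 4.4.

We regard a null vector $D$ of $U$ as a symmetric matrix with zero diagonal, and put $\langle z,z'\rangle=z^TDz'$. Then (2.2) becomes

$$\langle xy,x'y'\rangle=\langle xy',x'y\rangle\qquad(x,x'\in V,\ \ y,y'\in W). \tag{4.1}$$

### 4.1. Proof of Proposition 4.2

The statement concerns only ranks, so we may work over $\mathbb C$. Orthogonality is taken without conjugation.

Let $D\ne0$ be a symmetric $R\times R$ matrix with zero diagonal, where $R\ge3$. For a two-dimensional subspace $\Pi\subseteq\mathbb C^R$ with basis $u,u'$, put $\pi_{ij}=u_iu'_j-u_ju'_i$. We call $\Pi$ an *admissible plane* if there is a vector $f$ such that

$$\pi_{ij}\ne0\quad\text{and}\quad D_{ij}\pi_{ij}=f_j-f_i\qquad(i\ne j). \tag{4.2}$$

In other words, $D$ is a scaled matrix of divided differences (a Loewner matrix) with nodes $(u_r:u'_r)$. We first show that there are few such representations.

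**Lemma 4.3.** *Let $\Pi_0$ be an admissible plane, with $u,u',\pi,f$ as above. Then at least one of the following holds.*

*(a) Some nonzero vector lies in every admissible plane.*

*(b) Every admissible plane equals $\Pi_0/(\lambda+\mu f)$ for scalars $\lambda,\mu$ such that $\lambda+\mu f$ has no zero entry.*

**Proof.** Since $D\ne0$, the vector $f$ is not constant. No nonzero vector of $\Pi_0$ has two zeros. Let $\Pi$ be any admissible plane, with data $\pi'$ and $f'$.

*Suppose that $u,u',fu,fu'$ are dependent.* Then $fw\in\Pi_0$ for some nonzero $w\in\Pi_0$. There are two cases.

- If $w$ and $fw$ are independent, then $\pi_{ij}$ is proportional to $w_iw_j(f_j-f_i)$. Hence, $w$ has no zero, and $D_{ij}$ is proportional to $1/(w_iw_j)$.
- If they are dependent, then $f$ is constant on the support of $w$. Hence, $w$ has exactly one zero, say $w_1=0$. Then $D_{ij}=0$ for $i,j\ne1$, and $D_{1j}$ is proportional to $1/w_j$.

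In both cases, $w_r\ne0$ for $r\ge2$, and $D_{ij}=\gamma\prod_{r\ne i,j}w_r$ with $\gamma\ne0$. Summing (4.2) for $\Pi$ over the pairs $(1,2),(2,l),(l,1)$ gives

$$w_l\pi'_{12}+w_1\pi'_{2l}+w_2\pi'_{l1}=0\qquad(l\ge3).$$

These are the minors on columns $1,2,l$ of the matrix whose rows are $w$ and a basis of $\Pi$. As $\pi'_{12}\ne0$, we get $w\in\Pi$. Thus, (a) holds.

*Suppose next that the $4\times R$ matrix $F$ with rows $u,u',fu,fu'$ has rank 4.* Consider four independent columns, labelled $1,2,3,4$, and put

$$\theta=(\pi_{12}\pi_{34},\,-\pi_{13}\pi_{24},\,\pi_{14}\pi_{23}),\qquad \Delta=(D_{12}D_{34},\,D_{13}D_{24},\,D_{14}D_{23}).$$

The Plücker relations for $(\pi_{ij})$ and $(f_j-f_i)$ say that $\theta$ is orthogonal to $(1,1,1)$ and to $\Delta$. By Laplace expansion, the determinant of the four columns is

$$\begin{aligned}
&\theta_1(f_1f_2+f_3f_4)+\theta_2(f_1f_3+f_2f_4)+\theta_3(f_1f_4+f_2f_3)\\
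&\quad=\theta_1(f_3-f_1)(f_4-f_2)+\theta_2(f_2-f_1)(f_4-f_3)=\theta_1\theta_2(\Delta_1-\Delta_2).
\end{aligned}$$

Hence, $\Delta$ is not a multiple of $(1,1,1)$. The vector $\theta'$ formed from $\pi'$ satisfies the same two orthogonality relations, so it is proportional to $\theta$. This means that the nodes of $\Pi$ and $\Pi_0$ have equal cross-ratios on every column basis of $F$.

Fix one column basis $\sigma$, and choose the basis of $\Pi$ so that the nodes agree on $\sigma$. Any other column $r$ of $F$ is nonzero, so it forms a basis with three columns from $\sigma$. Equality of cross-ratios shows that the nodes agree at $r$ too. Therefore, $\Pi$ has a basis $gu,gu'$, where $g$ has no zero entry. Now (4.2) gives $f'_j-f'_i=g_ig_j(f_j-f_i)$, that is,

$$\mathbf 1\wedge f'=g\wedge(gf)\ne0.$$

Hence, $\mathbf 1=g(\lambda+\mu f)$ for some $\lambda,\mu$, and (b) holds. $\square$

We now prove Proposition 4.2. Let $UD=0$ with $D\ne0$. We have $r_A+r_B=R+1$, so $R\ge3$ and $V^\perp\times W^\perp$ has dimension $R-1$. Let $\hat a_r$ and $\hat b_r$ be the columns of $\widehat A$ and $\widehat B$. By (2.4) and minimality,

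$$r_{\widehat A}(S)+r_{\widehat B}(S)=|S|-1+h([R]\setminus S)\ge|S|+1\qquad(1\le|S|\le R-2). \tag{4.3}$$

For $p\in V^\perp$ and $q\in W^\perp$, define

$$\Pi(p,q)=\{w:\ wp\in W,\ wq\in V\}.$$

*Step 1. On a nonempty Zariski open set $\mathcal O$ of pairs $(p,q)$, the vectors $p$ and $q$ have no zeros, and $\Pi(p,q)$ is a plane with all $\pi_{ij}\ne0$.*

This follows from [15], but we give a direct proof. By (4.3), all $\hat a_r$ and $\hat b_r$ are nonzero, so generic $p$ and $q$ have no zeros. The space $\Pi(p,q)$ is the null space of the $(R-1)\times R$ matrix $M(p,q)$ with columns $(q_r\hat a_r,\ p_r\hat b_r)$. If $p=\widehat A^T\xi$ and $q=\widehat B^T\eta$, then $(\xi,-\eta)$ is orthogonal to all these columns. Hence, $M(p,q)$ has rank at most $R-2$. It suffices to find, for each $S$ of size $R-2$, one pair $(p,q)$ for which the columns indexed by $S$ are independent.

Let $j\in S$. By (4.3), the partition theorem applies to the vectors $\hat a_r$ modulo $\hat a_j$ and the vectors $\hat b_r$, for $r\in S$. Let $S=P\cup Q$ be the resulting partition. The $R-1$ vectors

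$$(\lambda_r\hat a_r,\ \mu_r\hat b_r)\quad(r\in S),\qquad(\hat a_j,0)$$

are independent when $\lambda$ and $\mu$ are the indicator vectors of $P$ and $Q$. Hence, they are independent for generic $\lambda,\mu$. Choose $\lambda,\mu$ without zeros that work for all $j\in S$ at once.

Let $(\xi,-\eta)\neq0$ be orthogonal to the first $R-2$ vectors, and put $p=\widehat A^T\xi$ and $q=\widehat B^T\eta$. Then $\lambda_rp_r=\mu_rq_r$ and $p_r\ne0$ for all $r\in S$. So column $r$ of $M(p,q)$ is a nonzero multiple of $(\lambda_r\hat a_r,\mu_r\hat b_r)$, as required.

*Step 2. For $(p,q)\in\mathcal O$, the plane $\Pi(p,q)$ is admissible.*

Let $u,u'$ be a basis of this plane. The skew matrix $\Omega=(D_{ij}\pi_{ij})$ defines the form

$$\Omega(z,z')=\langle zu,z'u'\rangle-\langle zu',z'u\rangle.$$

We have $pu,pu'\in W$ and $qu,qu'\in V$. For $x,x'\in V$ and $y,y'\in W$, identity (4.1) therefore gives $\Omega(px,px')=0$ and $\Omega(qy,qy')=0$. It also gives

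$$\begin{aligned}
\Omega(px,qy)&=\langle x(pu),(qu')y\rangle-\langle x(pu'),(qu)y\rangle\\
&=\langle xy,(qu')(pu)\rangle-\langle xy,(qu)(pu')\rangle=0.
\end{aligned}$$

Thus, $\Omega$ vanishes on the space $pV+qW$, which lies in $\mathbf 1^\perp$. Since $pV\cap qW=pq\,\Pi(p,q)$, this space has dimension $r_A+r_B-2=R-1$. So it equals $\mathbf 1^\perp$. The equation $\Omega(\delta_i-\delta_1,\delta_j-\delta_1)=0$ is now (4.2), with $f_i=\Omega_{1i}$.

*Step 3. A dimension count.*

Suppose that $N([R])=\{0\}$. For each $w\ne0$, the bilinear form $\sum_rw_rp_rq_r$ on $V^\perp\times W^\perp$ is then nonzero. The set $\{(p,q):w\in\Pi(p,q)\}$ is the product of its left and right kernels. Hence, it has dimension at most $R-3$.

By Step 2 and Lemma 4.3, every $\Pi(p,q)$ with $(p,q)\in\mathcal O$ contains a member of one fixed family of nonzero vectors. This family is either a single vector or the curve of vectors $u/(\lambda+\mu f)$, taken up to scale. It follows that $\dim\mathcal O\le R-2$. This contradicts $\dim\mathcal O=R-1$. $\square$

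### 4.2. Proof of Theorem 4.1

Necessity is Lemma 2.3. For sufficiency, let $N(T)=\{0\}$ for all minimal critical sets $T$, and let $UD=0$. We use induction on $R$. The assumptions are inherited by every subset of the columns.

If the pair $\{i,j\}$ lies in no critical set, then $D_{ij}=0$ by Lemma 2.1(b) with $T=\{i,j\}$. If it lies in a critical set $T\ne[R]$, then $D_{ij}=0$ by Lemma 2.1(b) and induction. We call the remaining pairs *long*; the only critical set containing such a pair is $[R]$. We may assume that long pairs exist. By Proposition 4.2, we may also assume that there is a critical set $T\ne[R]$. By induction, the matrix $U$ of $(A_T,B_T)$ has full column rank.

Let $\{i,j\}$ be long, and let $l\notin\{i,j\}$. After deleting column $l$, Lemma 2.1(a) applies to $\{i,j\}$. It gives a partition $[R]\setminus\{i,j,l\}=P\cup Q$ such that $\{i,j\}\cup P$ is independent in $A$ and $\{i,j\}\cup Q$ is independent in $B$. The sizes of these sets add up to $R+1$, so both are bases.

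Let $(x^s)$ and $(y^s)$ be the dual bases of $V$ and $W$. That is, $x^s$ equals 1 at $s$ and 0 on the rest of $\{i,j\}\cup P$, and similarly for $y^s$. Taking the rows $x^i,x^j$ and $y^i,y^j$ in (2.2) gives

$$D_{ij}+x^j_ly^j_l\,D_{il}+x^i_ly^i_l\,D_{jl}=0. \tag{4.4}$$

Suppose first that $i\in T$. Then $j\notin T$. Choose $l\in T\setminus\{i\}$, so that $D_{il}=0$. Put $P_0=\{i\}\cup(P\cap T)$ and $Q_0=\{i\}\cup(Q\cap T)$. Then

$$|P_0|+|Q_0|=|T|=r_A(T)+r_B(T)-1.$$

By symmetry, we may assume that $|P_0|=r_A(T)$ and $|Q_0|=r_B(T)-1$. As $x^j$ vanishes on $P_0$, it vanishes on all of $T$.

Let $x$ lie in the span of the $x^s$ with $s\in P_0$, and $y$ in the span of the $y^s$ with $s\in Q_0$. Then $x^jy^j=\delta_j$ and $x^jy=0$, while $xy$ is supported in $T$. Identity (4.1) with $x'=x^j$ and $y'=y^j$ gives

$$\sum_{r\in T}D_{rj}\,x_ry_r=0.$$

On $T$, the vectors $x$ fill the row space of $A_T$, and the vectors $y$ fill a hyperplane of the row space of $B_T$. So $A_T\operatorname{diag}(d)B_T^T$ has rank at most 1 for $d=(D_{rj})_{r\in T}$. Since $U$ has full column rank for $(A_T,B_T)$, (2.3) gives $D_{ij}D_{lj}=0$. Together with (4.4), this gives $D_{ij}=0$.

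Hence, $D$ vanishes on all pairs that meet $T$. For a long pair disjoint from $T$, equation (4.4) with $l\in T$ gives $D_{ij}=0$ as well. $\square$

### 4.3. Necessary and sufficient CP uniqueness conditions

We call $(A,B,C)$ *regular* if

$$\sum_{r=1}^R\big(\dot a_r\circ b_r\circ c_r+a_r\circ\dot b_r\circ c_r+a_r\circ b_r\circ\dot c_r\big)=0 \tag{4.5}$$

holds only when each of the $R$ summands is zero. This says that the Jacobian of (1.1) has only the null vectors due to scaling.

**Theorem 4.4.** *Let $k_C=R$ and $k_A,k_B\ge2$, and assume $(H_1)$.*

*(a) The CP solution is unique if and only if, for every minimal critical set $T$, the space $N(T)$ is zero or is spanned by one vector that has a zero entry.*

*(b) The matrix $U$ has full column rank if and only if the CP solution is unique and regular.*

**Proof.** (a) If $T$ is critical and $w\in N(T)$ has no zero, then $d=1/w$, extended by zeros, violates (1.2) by Lemma 2.2. Conversely, let $d$ violate (1.2), and let $S$ be its support. Lemma 2.2 and $(H_1)$ show that $S$ is critical and $1/d\in N(S)$. For a minimal critical set $T\subseteq S$, the restriction of $1/d$ lies in $N(T)$ and has no zero.

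It remains to note that $N(T)$ contains a vector without zeros whenever $T$ is minimal critical and $\dim N(T)\ge2$. Otherwise, one coordinate would vanish on all of $N(T)$. Some nonzero vector would then have two zeros, contrary to Lemma 2.3.

(b) We first show that, for $k_C=R$ and $k_A,k_B\ge2$, regularity is equivalent to the following condition holding for each $i$:

$$A\operatorname{diag}(d)B^T=a_iv^T+ub_i^T\ \text{ for some }u,v\quad\text{implies}\quad d_r=0\ \text{ for all }r\ne i. \tag{4.6}$$

A violation of (4.6) gives a nontrivial solution of (4.5), with $\dot c_r=d_rc_i$, $\dot a_i=-u$, $\dot b_i=-v$, and the other $\dot a_r,\dot b_r$ zero. Conversely, assume (4.6). Contract the third mode of (4.5) with any functional $\phi$ that vanishes on all $c_r$ with $r\ne i$. By (4.6), $\phi(\dot c_r)=0$ for $r\ne i$. As $i\ne r$ varies, these functionals span the annihilator of $c_r$. So $\dot c_r$ is a multiple of $c_r$, and the summands of (4.5) vanish separately because the $c_r$ are independent.

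The premise of (4.6) is equivalent to $\sum_{r\ne i}d_r(a_i\wedge a_r)\otimes(b_i\wedge b_r)=0$. Hence, (4.6) says that the columns of $U$ indexed by the pairs containing $i$ are independent. Full column rank of $U$ therefore implies regularity as well as uniqueness.

If $U$ has dependent columns, Theorem 4.1 provides a minimal critical set $T$ and a nonzero $w\in N(T)$. If $w$ has no zero, the solution is not unique. If $w_i=0$, then the null vector (2.5) is supported on pairs containing $i$, and the solution is not regular. $\square$

For $r_A=R-2$, we do not need to assume $(H_1)$. In this case $A$ has at most $R$ minimal dependent sets of columns, so the conditions below are easy to check.

**Corollary 4.5.** *Let $k_C=R$, $k_A,k_B\ge2$ and $r_A=R-2$. Let $T$ be the union of the supports of the null vectors of $A$. The CP solution is unique if and only if both of the following hold.*

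*(i) $r_B(S)\ge3$ for every minimal dependent set $S$ of columns of $A$.*

*(ii) If $r_B(T)=3$, then every vector of $N(T)$ has a zero entry.*

*The matrix $U$ has full column rank if and only if (i) holds and either $r_B(T)\ge4$ or $N(T)=\{0\}$.*

**Proof.** Suppose that (i) fails for $S$, so that $r_B(S)=2$. Take a null vector $p$ of $A_S$ and a vector $y$ in the row space of $B_S$, both without zeros. For $d=p/y$ we have $A_S\operatorname{diag}(d)y=0$. Hence, $A_S\operatorname{diag}(d)B_S^T$ has rank at most 1. The solution is not unique, and $U$ has dependent columns.

Suppose that (i) holds. Since $h(S)=r_B(S)-\dim\operatorname{null}(A_S)$, condition $(H_1)$ holds, and $S$ is critical exactly when $S\supseteq T$ and $r_B(S)=3$. Now apply Theorems 4.1 and 4.4. $\square$

### 4.4. Three examples

**Full column rank without $(H_2)$.** Let $A=B$ be the oriented incidence matrix of the complete bipartite graph on $3+3$ vertices. Then $R=9$, $r_A=5$ and $k_A=3$, so $(K_2)$ is missed by three. A connected subgraph on $2,3,4,5,6$ vertices has at most $1,2,4,6,9$ edges, respectively. Hence, $(H_1)$ holds and $[R]$ is the only critical set. Each edge is the only common edge of two 4-cycles, so $N([R])=\{0\}$. By Theorem 4.1, $U$ has full column rank.

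**A unique solution that $U$ does not certify.** Stegeman and Ten Berge [21] proved uniqueness for $C=I_5$ and

$$A=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&2\\0&0&1&1&3\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&3\\0&0&1&1&5\end{bmatrix}.$$

This example is not covered by the conditions derived in [20]. Here $(H_1)$ holds, the only critical set is $[5]$, and

$$\widehat A\odot\widehat B=\begin{bmatrix}1&1&1&1&0\\1&3&5&0&0\\1&2&3&0&0\\1&6&15&0&1\end{bmatrix}.$$

The null space is spanned by $(1,-2,1,0,-4)$. By Theorems 4.1 and 4.4, the solution is unique but not regular.

**The bound $|S|+1$ cannot be lowered to $|S|$.** Let $R\ge8$, $C=I_R$ and $t=(1,2,\dots,R)$. Let $A$ have the rows $\mathbf 1,t,t^2$, and let $B$ have the null space

$$W^\perp=\operatorname{span}(\mathbf 1,\ t^4-t,\ t^5).$$

The function $(4s^3-1)/s^4$ is strictly decreasing for $s>1$. By Rolle's theorem, no nonzero vector in $W^\perp$ has three zeros. Hence, $k_A=3$ and $k_B=R-3$. The only violation of $(H_1)$ is $h([R])=0$.

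Column $(i,j)$ of $\mathcal C_2(A)$ is $(t_j-t_i)(1,\ t_i+t_j,\ t_it_j)^T$. Put $D_{ij}=(t_j^4-t_i^4)/(t_j-t_i)$. The entrywise products of $D$ with the three rows of $\mathcal C_2(A)$ are

$$\mathbf 1\wedge t^4,\qquad (t-t^4)\wedge t^4+\mathbf 1\wedge t^5,\qquad t\wedge t^5.$$

Every term has a factor in $W^\perp$ and is therefore annihilated by $\mathcal C_2(B)$. So $UD=0$.

Nevertheless, the solution is unique and regular. The image of the multiplication map $V\otimes W^\perp\to\mathbb R^R$ is the span of $\mathbf 1,t,\dots,t^7$, which has dimension 8. Its kernel is therefore spanned by the rank-3 element

$$t^2\otimes\mathbf 1+t\otimes(t^4-t)-\mathbf 1\otimes t^5.$$

Consequently, if $x,x'\in V$ are independent and $q,q'\in W^\perp$ satisfy $x'q=xq'$, then $q=q'=0$. Also, independent $x,x'\in V$ have at most one common zero.

If $A\operatorname{diag}(d)B^T$ has rank at most 1, then $q=xd$ and $q'=x'd$ lie in $W^\perp$ for some independent $x,x'\in V$. Both vanish, so $\omega(d)\le1$. If $d$ satisfies the premise of (4.6), take independent $x,x'\in V$ that vanish at $i$. Then $q=xd-\gamma\delta_i$ and $q'=x'd-\gamma'\delta_i$ lie in $W^\perp$ for some $\gamma,\gamma'$. Again both vanish, so $d_r=0$ for $r\ne i$.

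Thus, the equivalence in Theorem 4.4(b) fails. The equivalence in Theorem 4.1 fails too. Indeed, every proper subset of the columns satisfies $(H_1)$ and inherits (1.2) and (4.6), so $N(T)=\{0\}$ for all minimal critical sets $T$.

## 5. When the k-rank bound is missed by one

We return to general $m$. One step below $(K_m)$, a single test decides whether $U_m$ has full column rank. The roles of $A$ and $B$ may be interchanged throughout.

**Theorem 5.1.** *Let $m\ge2$, $k_A,k_B\ge m$ and $r_A+k_B=R+m-1$. Let $T$ be the union of the supports of the null vectors of $A$. Then $U_m$ has full column rank if and only if $r_B(T)>k_B$ or $N(T)=\{0\}$.*

With [7, Theorem 1.7], quoted in Section 1, this gives a result in which $C$ need not have full column rank.

**Corollary 5.2.** *Let $\min(k_A,k_B)+k_C\ge R+2$ and $r_A+k_B+k_C=2R+1$, and let $T$ be as above. If $r_B(T)>k_B$ or $N(T)=\{0\}$, then the CP solution is unique and is computed by the algebraic algorithm of [7].* $\square$

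### 5.1. Two lemmas

**Lemma 5.3.** *Let $\alpha,\beta\ge1$ and $|S|=\alpha+\beta-2$. Let the nonzero vectors $u_r\in\mathbb R^\alpha$, $r\in S$, have rank $\min(\alpha,|S|)$. Let any $\beta$ or fewer of the vectors $v_r\in\mathbb R^\beta$, $r\in S$, be independent. Suppose that the $\alpha\times\beta$ matrix $\Phi$ has the following property. For every partition $S=P\cup Q$ with $|Q|=\alpha-1$ and $(u_r)_{r\in Q}$ independent,*

$$\xi^T\Phi\eta=0\quad\text{whenever}\quad \xi\perp u_r\ (r\in Q),\quad \eta\perp v_r\ (r\in P).$$

*Then $\Phi$ is a linear combination of the matrices $u_rv_r^T$.*

**Proof.** If $\alpha=1$ or $\beta=1$, there is one partition and the claim is immediate. Let $\alpha,\beta\ge2$ and use induction on $\beta$. Choose $s\in S$ such that the remaining $u_r$ have rank $\min(\alpha,|S|-1)$. The partitions with $s\in P$ allow us to apply the induction hypothesis on $\mathbb R^\alpha\times v_s^\perp$. Each $u_rv_r^T$ has the property in the lemma, so after subtracting a combination of these matrices we may assume $\Phi=cv_s^T$.

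Extend $u_s$ to a basis indexed by $\{s\}\cup Q_0\subseteq S$. For $j\in Q_0$, take $Q=\{s\}\cup Q_0\setminus\{j\}$ and $P=S\setminus Q$. Some $\eta$ is orthogonal to the $v_r$ with $r\in P$ but not to $v_s$. Hence, $c$ lies in the span of $(u_r)_{r\in Q}$. As this holds for every $j\in Q_0$, the vector $c$ is a multiple of $u_s$. $\square$

**Lemma 5.4.** *Let $m\ge1$, $k_A\ge m$, $r_B=k_B$ and $r_A+r_B=R+m-1$. Suppose that the supports of the null vectors of $A$ cover $[R]$. If $N([R])=\{0\}$, then $U_m$ has full column rank.*

**Proof.** Put $\alpha=R-r_A\ge1$ and $\beta=R-r_B=r_A-m+1\ge1$. Suppose that $U_mD=0$ and $D_G\ne0$. Add one index to $G$ to obtain a set $\tau$ with $r_A(\tau)=\min(r_A,m+1)$. Its complement $S$ has $\alpha+\beta-2$ elements. By (2.4), the columns $\hat a_r$ and $\hat b_r$ with $r\in S$ satisfy the assumptions of Lemma 5.3. Put

$$\Phi=\sum_{r\in\tau}D_{\tau\setminus\{r\}}\,\hat a_r\hat b_r^T.$$

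Let $P,Q,\xi,\eta$ be as in that lemma, and put $p=\widehat A^T\xi$ and $q=\widehat B^T\eta$. We claim that

$$\xi^T\Phi\eta=\sum_{r\in\tau}D_{\tau\setminus\{r\}}\,p_rq_r=0.$$

We may assume that $p$ and $q$ have nonzero restrictions to $\tau$. Up to scale, $p$ is the only null vector of $A$ that vanishes on $Q$. Therefore, the vectors of $V$ that vanish on $P$ restrict on $\tau$ to the whole hyperplane orthogonal to $p$. Choose $m$ of them that restrict to a basis, and take them as the rows of $X$. The minors $\det X_{\tau\setminus\{r\}}$ are proportional to the entries $p_r$ with alternating signs. In the same way, choose $Y$ with rows in $W$ that vanish on $Q$. Only subsets of $\tau$ contribute to (2.2), which proves the claim.

By Lemma 5.3, $\Phi$ is a combination of the $\hat a_r\hat b_r^T$ with $r\in S$. This gives a vector of $N([R])$ with the nonzero entry $D_G$, a contradiction. $\square$

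### 5.2. Proof of Theorem 5.1

The null space of $A$ has dimension $\nu=k_B-m+1\ge1$, and $|T|=r_A(T)+\nu>k_B$. If $|S|\le k_B$, then $h(S)=r_A(S)\ge\min(|S|,m)$. If $|S|>k_B$, then

$$h(S)=r_B(S)-\dim\operatorname{null}(A_S)\ge k_B-\nu=m-1, \tag{5.1}$$

with equality exactly when $S\supseteq T$ and $r_B(S)=k_B$. So $(H_m)$ holds if $r_B(T)>k_B$, and Theorem 3.1 applies. If $r_B(T)=k_B$, then $(H_{m-1})$ holds and $T$ is a minimal critical set. In that case, $N(T)=\{0\}$ is necessary by Lemma 2.3.

Suppose now that $N(T)=\{0\}$ and $U_mD=0$. The columns of $A$ outside $T$ are independent modulo the span of $A_T$. Hence, (2.1) splits into one equation for each value of $Z=G\setminus T$. Put $g=|Z|$. If $g=m$, the equation gives $D_Z=0$.

Let $g<m$, and let $B'$ be $B_T$ modulo the span of $B_Z$. The equation says that $(D_{Z\cup G'})_{G'\subseteq T}$ is a null vector of $U_{m-g}$ for the pair $(A_T,B')$. Any $k_B-g$ columns of $B'$ are independent. If $r_{B'}>k_B-g$, the calculation leading to (5.1) shows that this pair satisfies $(H_{m-g})$, and Theorem 3.1 applies. If $r_{B'}=k_B-g$, then Lemma 5.4 applies: since $\operatorname{null}(B')\supseteq\operatorname{null}(B_T)$, the space $N$ of this pair lies in $N(T)=\{0\}$. In both cases the coefficients vanish. Hence, $D=0$. $\square$

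## 6. Uniqueness in Indscal

Indscal is the CP model with $A=B$. A symmetric matrix of rank 1 has the form $\pm ff^T$, so for $k_C=R$ Indscal uniqueness is equivalent to (1.2) with $B=A$; see [20, Section 5]. The results of Sections 3 and 4 therefore apply, with $h(S)=2r_A(S)-|S|$.

For large sizes, unique Indscal solutions for which $U$ has dependent columns can be obtained from the generic uniqueness results of [8]. We determine the smallest number of components for which they exist.

**Proposition 6.1.** *Let $k_C=R$ and $k_A\ge2$. For $R\le6$, the Indscal solution is unique if and only if $U$ has full column rank. For $R=7$, there is a unique Indscal solution for which $U$ has dependent columns.*

**Proof.** Let $R\le6$. If $(H_2)$ holds, both properties hold by Theorem 3.1. Otherwise, let $T$ be minimal subject to $|T|\ge2$ and $h(T)\le1$. Then $|T|\ge3$. Deleting an index raises $h$ by at most one, so $h(T)=1$. Thus, $(A_T,A_T)$ satisfies $(H_1)$, and $T$ is a minimal critical set.

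We have $|T|=2n-1$ with $n=r_A(T)\in\{2,3\}$. As $\widehat{A_T}$ has $n-1$ rows,

$$\dim N(T)\ge 2n-1-\tfrac12n(n-1)=2.$$

By Theorem 4.4(a), condition (1.2) fails on $T$. So neither property holds.

For $R=7$, let

$$A=\begin{bmatrix}1&-3&3&-1&0&0&0\\0&1&-3&3&-1&0&0\\0&0&1&-3&3&-1&0\\7&-8&3&0&0&0&-2\end{bmatrix},\qquad \widehat A=\begin{bmatrix}1&1&1&1&1&1&1\\1&2&3&4&5&6&0\\1&4&9&16&25&36&1\end{bmatrix}.$$

Any three columns of $\widehat A$ are independent, so $k_A=4$. Hence, $(H_1)$ holds and $[7]$ is the only critical set. The product of rows 1 and 3 of $\widehat A$, minus the square of row 2, is $\delta_7$. So $w\in N([7])$ if and only if $w_7=0$ and $\sum_{r=1}^6w_rr^k=0$ for $k=0,\dots,4$. The solutions are the multiples of $(1,-5,10,-10,5,-1,0)$. Theorems 4.1 and 4.4(a) complete the proof. $\square$

## 7. Discussion

For $k_C=R$ and $k_A,k_B\ge2$, our results can be summarized by the minimum of $h(S)$ over all $S$ with $|S|\ge2$.

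- If the minimum is 2, then $U$ has full column rank. This contains the theorem of [20].
- If the minimum is 1, then the spaces $N(T)$ decide both uniqueness and full column rank of $U$. The matrix $U$ certifies exactly the solutions that are unique and regular.
- If the minimum is 0, then $U$ can fail to certify a unique and regular solution, even when ranks and k-ranks coincide.

The proofs of our results on the rank of $U_m$ remain valid for complex matrices, with transposes taken without conjugation.

For $m\ge3$, we have not proved the full analogue of Theorem 4.1. Under $(H_{m-1})$, Lemma 2.3 shows that full column rank of $U_m$ requires $N(T)=\{0\}$ for all minimal critical sets $T$. Theorem 5.1 proves the converse under a k-rank condition. We do not know whether the converse holds under $(H_{m-1})$ alone.
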